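# A Short Convergence Proof for the Extragradient Method with Diminishing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh proved that the extragradient method with positive, non-summable stepsizes tending to zero converges in norm, with an error estimate, for every solvable variational inequality in a Hilbert space whose mapping is Lipschitz continuous and strongly pseudomonotone. We give a simpler proof of the whole theorem. An extragradient step with a small stepsize consists of two iterations of a contraction, and the triangle inequality through the fixed point of this contraction yields the estimate.

**Mathematics Subject Classification (2010).** 47J20, 49J40, 47H10.

**Key Words.** Variational inequality, strong pseudomonotonicity, extragradient method, contraction principle, convergence rate.

## 1 Introduction

Variational inequalities (VIs) provide a common form for optimality conditions, complementarity problems and equilibrium models (see [1]). One of the basic tools for solving them is the extragradient method (EGM) of Korpelevich [2], whose classical stepsize rule depends on the Lipschitz constant of the mapping. Khanh [3, Theorem 3.2] removed this dependence for solvable, Lipschitz continuous, strongly pseudomonotone VIs by using non-summable stepsizes that tend to zero. Khanh and Vuong [4] studied the method with one projection per step under such stepsizes.

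The proof in [3] follows Korpelevich's scheme, which is also used in [1, Section 12.1] and remains in use in recent work such as [5]. One writes an inequality for each of the two projections, expands squared distances around the intermediate point, and absorbs a cross term by Young's inequality. A further estimate transfers the gain from the intermediate point to the current iterate.

This paper proves Khanh's theorem without those computations. We compare the new iterate with the exact proximal point. For a small stepsize $\alpha$, that point reduces the error by a relative amount of order $\alpha$, while the EGM misses it by a relative amount of order $\alpha^2$. Since the stepsizes tend to zero, the triangle inequality is enough. The argument needs a single chain of inner-product estimates, and the intermediate point is never estimated.

The ingredients are known. The view of the EGM as two iterations of a contraction whose fixed point is the proximal point is due to Nemirovski [6]. The factor by which a proximal step reduces the error in the strongly monotone case goes back to Rockafellar [7]. The closest works are [8] and [9]. Mokhtari, Ozdaglar and Pattathil [8] treat the EGM as an approximate proximal method for unconstrained saddle point problems with constant stepsizes. Cevher, Piliouras, Sim and Skoulakis [9, Lemma 3.5] use the same contraction as we do, but iterate it a logarithmic number of times per step, for convex-concave problems. Our contribution is to observe that, in Khanh's setting, two iterations and the crudest comparison already give the full theorem.

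Section 2 collects the elementary facts that we need. Section 3 states the algorithm and proves the theorem. Section 4 derives a sharp rate for square-summable stepsizes and compares the stepsize thresholds of the two proofs.

## 2 Preliminaries

Throughout, $K$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_K(u)$ is the point of $K$ nearest to $u\in H$. The following properties are standard (see [10]).

**Proposition 2.1** *Let $u,u'\in H$ and $v\in K$. Then*

$$\langle u-P_K(u),\,v-P_K(u)\rangle\le 0, \tag{1}$$

$$\|P_K(u)-P_K(u')\|\le\|u-u'\|. \tag{2}$$

**Proof.** Put $p=P_K(u)$ and $p'=P_K(u')$. The function $t\mapsto\|u-p-t(v-p)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is therefore nonnegative, which is (1). Adding (1) for the pairs $(u,p')$ and $(u',p)$ gives $\|p-p'\|^2\le\langle u-u',p-p'\rangle$, and (2) follows. $\Box$

We also use Banach's contraction principle: *a mapping of a nonempty complete metric space into itself with Lipschitz constant less than $1$ has a fixed point.*

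Given $F:K\to H$, the problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ satisfying

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K. \tag{3}$$

**Definition 2.1** The mapping $F$ is called

(a) *Lipschitz continuous* with constant $L>0$ if $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in K$;

(b) *strongly pseudomonotone* with constant $\gamma>0$ if, for all $u,v\in K$,

$$\langle F(u),v-u\rangle\ge0\ \Longrightarrow\ \langle F(v),v-u\rangle\ge\gamma\|v-u\|^2.$$

If (b) holds and $u^*$ solves (3), then

$$\langle F(v),v-u^*\rangle\ge\gamma\|v-u^*\|^2\quad\forall v\in K. \tag{4}$$

This is the only consequence of strong pseudomonotonicity that we use.

## 3 A Short Proof of Convergence

The method under study is Algorithm 3.1 of [3].

**Algorithm 3.1**

**Data:** A point $u^0\in K$ and stepsizes $\alpha_k>0$ such that

$$\sum_{k=0}^\infty\alpha_k=+\infty,\qquad\lim_{k\to\infty}\alpha_k=0. \tag{5}$$

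**Step 0:** Put $k=0$.

**Step 1:** Form

$$\bar u^k=P_K\big(u^k-\alpha_kF(u^k)\big),\qquad u^{k+1}=P_K\big(u^k-\alpha_kF(\bar u^k)\big). \tag{6}$$

**Step 2:** Stop if $\bar u^k=u^k$. Otherwise increase $k$ by $1$ and repeat Step 1.

If the algorithm stops at step $k$, then $u^k$ solves $\mathrm{VI}(K,F)$ by (1), and all later terms of the sequence are taken to be $u^k$.

**Theorem 3.2** (Khanh [3]) *Let $F:K\to H$ be Lipschitz continuous with constant $L$ and strongly pseudomonotone with constant $\gamma$. Suppose that $\mathrm{VI}(K,F)$ has a unique solution $u^*$, and let $\{u^k\}$ be given by Algorithm 3.1. Then there is $k_0\in\mathbb N$ such that, for every $k\ge k_0$, one has $\gamma\alpha_k<1$ and*

$$\|u^{k+1}-u^*\|\le\sqrt{\prod_{j=k_0}^k(1-\gamma\alpha_j)}\;\|u^{k_0}-u^*\|. \tag{7}$$

*Furthermore,*

$$\lim_{k\to\infty}\sqrt{\prod_{j=k_0}^k(1-\gamma\alpha_j)}=0, \tag{8}$$

*so $\{u^k\}$ converges to $u^*$ in norm.*

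**Proof.** Put

$$q(\alpha)=\frac1{1+\gamma\alpha}+2L^2\alpha^2 .$$

Since $q(\alpha)^2=1-2\gamma\alpha+O(\alpha^2)$ as $\alpha\to0$, by (5) we can choose $k_0$ so that

$$\alpha_kL<1\quad\text{and}\quad q(\alpha_k)^2\le1-\gamma\alpha_k\qquad\forall k\ge k_0. \tag{9}$$

In particular, $\gamma\alpha_k<1$ for these $k$.

Fix $k\ge k_0$, write $\alpha=\alpha_k$, and define $T:K\to K$ by

$$T(v)=P_K\big(u^k-\alpha F(v)\big).$$

By (2), $T$ has Lipschitz constant $\alpha L<1$, so it has a fixed point $w\in K$. Applying (4), then (1) with $u=u^k-\alpha F(w)$ and $v=u^*$, and then the Schwarz inequality, we get

$$\gamma\alpha\|w-u^*\|^2\le\alpha\langle F(w),w-u^*\rangle\le\langle u^k-w,w-u^*\rangle\le\|u^k-u^*\|\,\|w-u^*\|-\|w-u^*\|^2.$$

Hence $\|w-u^*\|\le\|u^k-u^*\|/(1+\gamma\alpha)$, and so $\|u^k-w\|\le2\|u^k-u^*\|$. Now (6) says that $u^{k+1}=T(T(u^k))$, while $w=T(T(w))$. Therefore

$$\|u^{k+1}-u^*\|\le\alpha^2L^2\|u^k-w\|+\|w-u^*\|\le q(\alpha_k)\|u^k-u^*\|. \tag{10}$$

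(If the algorithm has already stopped, then $u^{k+1}=u^k=u^*$ and (10) is trivial.)

Iterating (10) and using (9) gives (7). Finally, (8) follows from (5) and $1-\gamma\alpha_j\le e^{-\gamma\alpha_j}$. $\Box$

## 4 Further Analysis

Estimate (10) contains more information than (7), because $q(\alpha)=1-\gamma\alpha+O(\alpha^2)$, whereas $\sqrt{1-\gamma\alpha}=1-\gamma\alpha/2+O(\alpha^2)$. To express this as a rate, put $s_k=\sum_{j=0}^{k-1}\alpha_j$.

**Corollary 4.1** *Under the assumptions of Theorem 3.2, suppose also that $\sum_{k=0}^\infty\alpha_k^2<+\infty$. Then there is $C>0$ such that*

$$\|u^k-u^*\|\le Ce^{-\gamma s_k}\quad\forall k\ge0. \tag{11}$$

**Proof.** Let $M=\gamma^2+2L^2$. Since $1/(1+t)\le1-t+t^2$ for $t\ge0$, we have

$$q(\alpha)\le1-\gamma\alpha+M\alpha^2\le e^{-\gamma\alpha+M\alpha^2}\quad\forall\alpha>0. \tag{12}$$

So (10) yields, for $k\ge k_0$,

$$\|u^k-u^*\|\le e^{-\gamma s_k}\exp\Big(\gamma s_{k_0}+M\sum_{j=0}^\infty\alpha_j^2\Big)\|u^{k_0}-u^*\|.$$

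Enlarging the constant covers the finitely many indices $k<k_0$. $\Box$

For instance, with $\alpha_k=1/(k+1)$ the bound (7) is $O(k^{-\gamma/2})$, while (11) is $O(k^{-\gamma})$. A rescaling of the problem in [3, Example 4.1] shows that the exponent in (11) cannot be improved.

**Example 4.2** Take $K=\mathbb R$, $F(u)=\gamma u$ and $u^0=1$, so that $u^*=0$. Formula (6) becomes

$$u^{k+1}=(1-\gamma\alpha_k+\gamma^2\alpha_k^2)\,u^k .$$

As $1-t+t^2\ge e^{-t}$ for $t\ge0$, we obtain $|u^k-u^*|\ge e^{-\gamma s_k}$ for every $k$.

Theorem 3.2 does not prescribe the index $k_0$, either here or in [3]. We close by comparing the indices that the two proofs supply.

**Remark 4.3** Both inequalities in (9) hold as soon as

$$\alpha_k\le\frac{\gamma}{3\gamma^2+4L^2}. \tag{13}$$

Indeed, (13) implies $\alpha_kL<1$ and $t:=\gamma\alpha_k\le1/3$. It also implies $M\alpha_k^2\le(t-t^2)/2$. By (12),

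$$q(\alpha_k)^2\le\Big(1-\frac{t+t^2}2\Big)^2=1-t-t^2\Big(1-\frac{(1+t)^2}4\Big)\le1-t.$$

The longer computation in [3] works under the weaker condition $2\gamma\alpha_k+\alpha_k^2L^2\le1$, so it can supply a smaller $k_0$ and is preferable when large stepsizes matter. Under (5), both conditions hold for all large $k$, which is all that Theorem 3.2 requires.
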